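# The Client Complexity of Federated Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the approximate model of federated multi-armed bandits (FMAB), a server learns the best arm of a population from sampled clients. Existing guarantees treat client sampling and arm sampling as two additive uncertainties, but they require trying every arm. We determine what happens when there are too many arms to try. The global model is linear in $d$ known features of the $K$ arms, and local models deviate from it in an arbitrary, possibly nonlinear, mean-zero way. With $M\ge\log K$ clients, $N\ll K$ pulls and heterogeneity $\sigma_c$, the minimax error is, up to factors of $\log N$,
$$\sqrt{\frac{d\log K}{N}}+\sigma_c\sqrt{\frac{\log K}{M}}+\frac{\sigma_c\sqrt{d\log K}}{M}.$$
The upper bound avoids the error $\sigma_c\sqrt{d/M}$ given by the theory of misspecified linear bandits, which we show every non-adaptive design must suffer. It is attained by Fed-SD, an algorithm that steers its design toward arms on which pairs of clients disagree. The third term is a new and unavoidable cost. It creates a regime in which the sampled clients determine the best arm, yet finding that arm takes superpolynomially many pulls. We also derive regret bounds that include the communication cost.

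## 1 Introduction

Shi and Shen (2021) introduced FMAB to optimize a global bandit model that can be observed only through heterogeneous clients. Their approximate model uses two resources:

- **Clients.** Each local model is a random draw from a population, so the average of finitely many clients differs from the global model. Each additional client costs communication.
- **Pulls.** A local model is observed one noisy arm at a time. Each additional pull costs regret.

Their Fed2-UCB algorithm adds one confidence width for each resource, and it estimates every arm separately. This is infeasible in large versions of their two applications:

- **Cognitive radio.** An arm may be a joint choice of channels, beams and powers. Performance averaged over a cell may follow a simple model even though each location has its own irregular fading pattern.
- **Recommender system.** A page with $s$ binary options has $K=2^s$ layouts. The population response may involve only interactions of order three, so that $d\approx s^3$, while individual tastes follow no such model.

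In both cases the server must extrapolate through features, and the sampled clients do not obey the feature model. Their average is misspecified by about $1/\sqrt M$. Extrapolation amplifies misspecification by $\sqrt d$, and in general this cannot be avoided with polynomially many pulls (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). It therefore appears that using features requires about $d$ times more clients.

This work shows that the true price is much smaller, but not zero. The table gives the resources needed to find an $\varepsilon$-optimal arm when $\sigma_c=1$, omitting logarithms of $d$ and $1/\varepsilon$.

| Approach | Clients | Pulls |
|---|---|---|
| Try every arm (Shi and Shen 2021) | $\log K/\varepsilon^2$ | $K\log K/\varepsilon^2$ |
| Apply Lattimore et al. (2020) to the client average | $d/\varepsilon^2$ | $d\log K/\varepsilon^2$ |
| **Fed-SD, with matching lower bounds** | $\log K/\varepsilon^2+\sqrt{d\log K}/\varepsilon$ | $d\log K/\varepsilon^2$ |

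The factor $\sqrt d$ thus multiplies $1/M$ rather than $1/\sqrt M$. In the recommender example, the number of clients falls from $s^3/\varepsilon^2$ to $s/\varepsilon^2+s^2/\varepsilon$. Fed-SD contacts each client once. The lower bounds allow arbitrary reuse of clients and unlimited computation.

## 2 Problem Formulation

**Server.** Arm $k\in[K]$ has a known feature vector $\phi_k\in\mathbb R^d$. Without loss of generality, the features span $\mathbb R^d$. The global means are $\mu_k=\langle\theta,\phi_k\rangle$ for an unknown $\theta$, and $\mu_*=\max_k\mu_k$.

**Clients.** Clients are drawn IID from an unknown population. Client $m$ has local means
$$\mu_{k,m}=\mu_k+\xi_{k,m}\in[-1,1],$$
where each $\xi_{k,m}$ is centered and $\sigma_c$-subgaussian for a known $\sigma_c\in(0,1]$. The dependence of $\xi_{k,m}$ across arms is arbitrary. A pull returns the local mean plus conditionally independent, centered noise of variance at most $1$. All lower bounds use standard Gaussian noise.

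**Error.** An $(M,N)$-algorithm samples at most $M$ clients, makes at most $N$ pulls in total, and outputs an arm $\hat k$. Its error is $\mathbb E[\mu_*-\mu_{\hat k}]$. We write $\mathcal E(d,K,M,N)$ for the minimax error on the hardest feature set with at most $K$ arms and dimension at most $d$.

**Communication cost.** One exchange between a client and the server is a *contact*, and costs $C$. Every admitted client is contacted at least once.

**Regret definition.** In each slot $\tau\le T$, a nonempty set of clients participates, and client $m$ pulls arm $a_m(\tau)$. Following Shi and Shen (2021),
$$R(T)=\mathbb E\Big[\sum_{\tau\le T}\ \sum_{m\text{ participating at }\tau}(\mu_*-\mu_{a_m(\tau)})+C\cdot\#\text{contacts}\Big].$$
Unlike in Fed2-UCB, a client may leave after reporting. For regret bounds, the best arm is unique and $\Delta$ is the smallest positive gap.

Throughout, $c$ and $c'$ denote positive universal constants.

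## 3 Fed-SD for Approximate FMAB

### 3.1 Challenges and Main Ideas

A *design* is a distribution $\pi$ on the arms. Put $A(\pi)=\sum_k\pi_k\phi_k\phi_k^\top$. When this matrix is invertible, the least-squares extrapolation of $h\in\mathbb R^K$ is
$$(P_\pi h)_k=\phi_k^\top A(\pi)^{-1}\sum\nolimits_j\pi_j\phi_jh_j .$$
It is an orthogonal projection in $L^2(\pi)$, so
$$P_\pi\mu=\mu,\qquad \sum\nolimits_k\pi_k(P_\pi h)_k^2\le\sum\nolimits_k\pi_kh_k^2. \tag{1}$$
Let $\pi_0$ maximize $\det A(\pi)$, and put $A_0=A(\pi_0)$. Kiefer and Wolfowitz (1960) proved that $\phi_k^\top A_0^{-1}\phi_k\le d$ for every $k$.

Extrapolating one client gives an unbiased estimate of $\mu$. Under $\pi_0$, however, its variance at some arm can be nearly $d\sigma_c^2$. The first idea is that a suitable design removes this amplification entirely.

**Proposition 1.** *For every population and every $\lambda>0$, some design $\pi$ satisfies*
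$$\operatorname{Var}\big((P_\pi\xi)_k\big)+\lambda\,\phi_k^\top A(\pi)^{-1}\phi_k\le\sigma_c^2+\lambda d\qquad\text{for all }k.$$

This design depends on an unknown $K\times K$ covariance matrix. We have to do without it, although we may have fewer than $d$ clients, each making fewer than $d$ pulls.

The second idea is to learn the design online. Two clients pull the same arms, so their difference cancels $\mu$. Extrapolating that difference measures the amplification at every arm, including arms never pulled. We treat this measurement as a gain in an online learning problem. By (1), the learner's own gain is always small. Hence a learner with small regret guarantees that no arm accumulates a large gain.

### 3.2 Client Sampling

The main theorem gives the minimax error in terms of both resources.

**Theorem 1.** *Suppose $\max\{d,M\}\le N\le K/4$ and $\log K\le d/32$. Let $\ell=\min\{\log K,M\}$ and*
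$$\varepsilon_*=\sqrt{\frac{d\log K}{N}}+\sigma_c\sqrt{\frac{\ell}{M}}+\frac{\sigma_c\sqrt{d\ell}}{M}.$$
*Then*
$$c\min\Big\{1,\frac{\varepsilon_*}{\log N}\Big\}\le\mathcal E(d,K,M,N)\le c'\varepsilon_*\log N .$$

The gap between the bounds involves $\log N$ only. The dependence on $\log K$ is therefore determined even when $K$ is exponential.

The third term comes from rare clients. A group making up a $1/M$ fraction of the population can carry all the information that the features provide about the best arm. If that group is missed, the server is left with an unstructured search.

Adapting the design is essential. Call an algorithm *oblivious* if it chooses all its pulls, possibly at random, before seeing any observation.

**Theorem 2.** *Under the conditions of Theorem 1, there is a feature set on which every oblivious $(M,N)$-algorithm has worst-case error at least $c\min\{1,\sigma_c\sqrt{d/(M\log N)}\}$.*

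For example, take $\log K=\sqrt d$, $\sigma_c=1$ and a small constant target error.

- Trying every arm needs only $O(d^{1/2})$ clients.
- With polynomially many pulls, $\tilde\Theta(d^{3/4})$ clients are necessary and sufficient.
- With $d^{3/4-a}$ clients, where $0<a<1/4$, one needs $\exp(\Omega(d^a))$ pulls.
- Oblivious algorithms with polynomially many pulls need $\tilde\Omega(d)$ clients.

### 3.3 The Fed-SD Algorithm

Federated Steered Design (Fed-SD) uses $H$ pairs of clients and $n$ pulls per client. For a failure probability $\delta\in(0,1)$, set
$$\Lambda=\log\frac{8K}{\delta},\qquad L=\log\frac{8d}{\delta},\qquad \rho=\frac{n\sigma_c^2}{4d},\qquad\gamma=8\rho\log(2d),$$
$$V=210\Big(\frac dn+\sigma_c^2+\frac{\sigma_c^2\,dL\log(2d)}{H}\Big),\qquad r=\sqrt{\frac{5\Lambda V}{H}}.$$
We use Catoni's function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. For $S\in\mathbb R^K$ and a design $\nu$, define the concave objective
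$$\Psi(\nu;S)=\langle S,\nu\rangle-\sum\nolimits_k\nu_k\log\nu_k+\gamma\log\det A\Big(\frac{\nu+\pi_0}{2}\Big).$$

**Algorithm 1 (Fed-SD: client).** Receive a list of $n$ arms, pull them, return the observations, and leave.

**Algorithm 2 (Fed-SD: central server).** Set $S_0=0$. For $t=1,\dots,H$:

1. Let $\nu_t$ maximize $\Psi(\cdot\,;S_{t-1})$. Put $\pi_t=(\nu_t+\pi_0)/2$ and $A_t=A(\pi_t)$.
2. Draw $a_1,\dots,a_n$ IID from $\pi_t$. Send this list to two new clients, and receive their observations $(y_i)$ and $(y_i')$.
3. For each arm $k$, compute
$$Y_t(k)=\frac1n\sum_{i=1}^n\phi_k^\top A_t^{-1}\phi_{a_i}\,\frac{y_i+y_i'}{2},\qquad U_{k,i}=\phi_k^\top A_t^{-1}\phi_{a_i}\,\frac{y_i-y_i'}{4\sqrt{dn}}.$$
4. Compute the disagreement scores
$$G_t(k)=\max_{j\in\mathbb Z}\Big\{\sum_{i=1}^n\psi(jU_{k,i})-j^2\Big\},\qquad g_t(k)=\min\{G_t(k),d\gamma\},$$
and set $S_t=S_{t-1}+g_t$.

For each $k$, output the unique solution $\hat\mu_k$ of
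$$\sum_{t=1}^H\psi\Big(\frac{r}{V+r^2}\big(Y_t(k)-\hat\mu_k\big)\Big)=0.$$

The two regularizers in $\Psi$ have separate roles. The log-determinant absorbs the true disagreement between the clients at a cost free of $K$. The entropy absorbs the noise in measuring that disagreement. Together they allow both resources to be optimal at once.

**Theorem 3.** *For any $d$, $K$ and $n\ge1$, if $H\ge4\Lambda$, then $\max_k|\hat\mu_k-\mu_k|\le r$ with probability at least $1-\delta$.*

### 3.4 Regret Analysis

To minimize regret, run Fed-SD in phases $p=1,2,\dots$ on the active arms, working in the span of their features. Use $\delta=T^{-2}$, $\varepsilon_p=2^{-p}$ and
$$H_p=\Big\lceil4000\Big(\Lambda+\frac{\sigma_c^2\Lambda}{\varepsilon_p^2}+\frac{\sigma_c\sqrt{d\Lambda L\log(2d)}}{\varepsilon_p}\Big)\Big\rceil,\qquad n_p=\Big\lceil\frac{4000\,d\Lambda}{H_p\varepsilon_p^2}\Big\rceil .$$
After phase $p$, eliminate each arm whose estimate is more than $2\varepsilon_p$ below the largest estimate. When one arm remains, one client plays it until $T$.

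**Theorem 4.** *For $T\ge2$, phased Fed-SD satisfies*
$$R(T)=O\left(\frac{d\log(KT)}{\Delta}+C\left[\frac{\sigma_c^2\log(KT)}{\Delta^2}+\frac{\sigma_c\sqrt{d\log(2d)\log(dT)\log(KT)}}{\Delta}+\log(KT)\log\frac4\Delta\right]\right).$$

The exploration loss is that of centralized phased elimination, and it replaces the sum over $K$ arms in Fed2-UCB. The $1/\Delta^2$ communication term has no factor $d$. The next theorem shows that the $\sqrt d/\Delta$ term must be paid even when the clients happen to be identical, unless the algorithm explores all the arms.

**Theorem 5.** *Let $K\ge3$, $\log K\le d/32$, $0<\Delta\le\sigma_c/4$ and $a\in(0,1)$. There are a feature set and a population of identical clients with gap $\Delta$ such that the following holds. There are $K-1$ further populations such that any algorithm with $R(T)\le T^a$ on all $K$ populations has, on the first,*
$$R(T)\ge\min\Big\{\frac{K-1}{2\Delta},\ \frac{C\sigma_c}{16\Delta}\sqrt{\frac{d-1}{\log K}}\Big\}\log\frac{\Delta T^{1-a}}{8}.$$

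## 4 Special Case: The Exact Model

In the exact model there are $M_0$ fixed clients, and the linear global model is their average. Here $\sigma_c$ refers to a uniformly chosen client, and $\sigma_c=1$ is always valid. The server may choose whom to contact.

**Corollary 1.** *Theorems 3 and 4 hold in the exact model, with no dependence on $M_0$. Conversely, let $M_0=2M$ and assume the conditions of Theorem 1. On some feature set, every algorithm that contacts at most half of the clients and makes at most $N$ pulls has worst-case error at least $c\min\{1,\sigma_c\sqrt{d\ell}/(M\log N)\}$.*

## 5 Related Works

The approximate model is due to Shi and Shen (2021). Degenne et al. (2019) studied a related two-level noise model for A/B tests. Réda, Vakili, and Kaufmann (2022) gave near-optimal bounds for a fixed group of clients and unstructured arms. Work on federated linear bandits, such as Wang et al. (2020) and Huang et al. (2021), assumes that the local models are themselves linear, so extrapolation amplifies nothing.

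The closest results concern misspecification. Du et al. (2020) and Lattimore, Szepesvári, and Weisz (2020) established the $\sqrt d$ amplification, and our lower bounds borrow their nearly orthogonal features. The rare-client construction and its product form are added here. Maran and Szepesvári (2026) sharpened misspecification guarantees for kernel bandits. Zhu and Kveton (2022) modeled misspecification by arm-specific random effects, without client sampling. Optimal design under correlated errors has been studied for a given covariance (Dette, Pepelyshev, and Zhigljavsky 2013; Pázman, Hainy, and Müller 2021).

Several tools in Fed-SD are known:

- online learning for variance reduction (Borsos, Krause, and Levy 2018);
- log-determinant regularization (Foster et al. 2020) and hybrid regularizers (Bubeck, Cohen, and Li 2018);
- Catoni's (2012) estimator, its martingale form (Wang and Ramdas 2023), and its arm-by-arm use in experimental design (Camilleri, Katz-Samuels, and Jamieson 2021).

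To our knowledge, the rate in Theorem 1 and the use of client disagreement to remove amplification are new.

## 6 Conclusion

When features replace exhaustive search, client sampling and arm sampling are joined by a third uncertainty, of order $\sigma_c\sqrt{d\log K}/M$. Fed-SD attains all three terms together. The characterization is worst-case over feature sets and leaves factors of $\log N$ open. Fed-SD also serves its pairs sequentially, receives raw observations, and processes all $K$ arms at the server. We have not optimized these aspects.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Proposition 1

Denote the left side by $v_\pi(k)$. By (1) and a trace identity, $\sum_k\pi_kv_\pi(k)\le\sigma_c^2+\lambda d$.

Fix $s\in(0,1)$ and put $\pi=(1-s)\nu+s\pi_0$. Map $\nu$ to the set of designs supported on the maximizers of $v_\pi$. This map has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. At that point,
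$$(1-s)\max_kv_\pi(k)\le\sum\nolimits_k\pi_kv_\pi(k)\le\sigma_c^2+\lambda d.$$
As $s\to0$, the matrices $A(\pi)^{-1}$ stay bounded, because $\lambda>0$ and the features span $\mathbb R^d$. Any limit point of these designs proves the claim. ∎

### A.2 Proof of Theorem 3

Let $\mathbb E_t$ condition on everything before round $t$. Let $\mathbb E_t'$ condition in addition on the two clients of round $t$, whose deviations are $\xi$ and $\xi'$. We repeatedly use the following consequence of Markov's inequality, for an adapted sequence $(Z_t)$:
$$\mathbb E_te^{Z_t}\le e^{a}\ \text{ for all }t\quad\Longrightarrow\quad\mathbb P\Big(\sum\nolimits_{t\le H}Z_t>aH+x\Big)\le e^{-x}. \tag{2}$$
The function $\psi$ is odd, continuous and strictly increasing, and $e^{\psi(x)}\le1+x+x^2/2$. Also $L\le\Lambda\le H/4$, since $d\le K$.

Define
$$\eta_t=\frac{\xi-\xi'}2,\qquad z_t=\sqrt{\frac n{4d}}\,P_{\pi_t}\eta_t,\qquad q_t=\sum\nolimits_k\pi_t(k)z_t(k)^2,\qquad I_t=\mathbf 1\{q_t>\gamma/2\}.$$
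Write $z_t(k)=\langle w_t,\phi_k\rangle$, so that $q_t=w_t^\top A_tw_t$. Since $A_t\succeq A_0/2$,
$$\sum\nolimits_j\pi_t(j)(\phi_k^\top A_t^{-1}\phi_j)^2=\phi_k^\top A_t^{-1}\phi_k\le2d,\qquad z_t(k)^2\le2dq_t. \tag{3}$$

Each $\eta_t(k)$ is $(\sigma_c/\sqrt2)$-subgaussian, so $\mathbb E_t\exp(\eta_t(k)^2/2\sigma_c^2)\le\sqrt2$. By (1) and Jensen's inequality we obtain the first bound below. The other two follow from it, using $e^x\ge1+x^2/2$ for $x\ge0$ and Markov's inequality:
$$\mathbb E_te^{q_t/2\rho}\le\sqrt2,\qquad\mathbb E_tq_t^2\le4\rho^2,\qquad\mathbb E_tI_t\le\frac1{2d^2}. \tag{4}$$

#### Step 1: The Score Measures the Disagreement

**Lemma 1.** *For every arm $k$, with $z=z_t(k)$,*
$$\mathbb E_t'e^{G_t(k)}\le4e^{z^2/2},\qquad\mathbb E_t'e^{-G_t(k)}\le e^{3/8-z^2/6}.$$

*Proof.* Under $\mathbb E_t'$, the variables $U_{k,1},\dots,U_{k,n}$ are independent with mean $z/n$. Given $a_i$, the second moment of $(y_i\pm y_i')/2$ is at most $3/2$. So (3) gives $\mathbb E_t'U_{k,i}^2\le1/n$. Hence, for every integer $j$,
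$$\mathbb E_t'\exp\Big(\pm\sum\nolimits_i\psi(jU_{k,i})\Big)\le\exp(\pm jz+j^2/2).$$
Bounding the maximum by a sum gives
$$\mathbb E_t'e^{G_t(k)}\le e^{z^2/2}\sum_{j\in\mathbb Z}e^{-(j-z)^2/2}\le(1+\sqrt{2\pi})\,e^{z^2/2}.$$
For the second bound, keep only an integer $j$ nearest to $z/3$. The resulting exponent is
$$-jz+\tfrac32j^2=\tfrac32(j-z/3)^2-z^2/6\le3/8-z^2/6.\qquad∎$$

#### Step 2: No Arm Accumulates a Large Score

**Lemma 2.** *With probability at least $1-3\delta/8$,*
$$\max_kS_H(k)\le\tfrac52H+11\rho H+2d\gamma L.$$

*Proof.* Let $\Phi_t=\max_\nu\Psi(\nu;S_t)$. The optimality of $\pi_0$ gives $\Phi_0\le\log K+\gamma\log\det A_0$. Evaluating $\Psi$ at a point mass gives $\Phi_H\ge S_H(k)+\gamma\log\det(A_0/2)$. Therefore
$$S_H(k)\le\Phi_H-\Phi_0+\log K+d\gamma\log2. \tag{5}$$

The entropy forces $\nu_t$ into the relative interior of the simplex. So the first-order term vanishes when we expand $\Psi$ about $\nu_t$, and for every design $\nu$,
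$$\Psi(\nu;S_t)=\Phi_{t-1}+\langle g_t,\nu\rangle-\mathrm{KL}(\nu\|\nu_t)-\gamma D(B).$$
Here $B=A_t^{-1/2}A(\frac{\nu+\pi_0}2)A_t^{-1/2}$ and $D(B)=\operatorname{tr}B-d-\log\det B\ge0$.

Split $g_t$ as $(g_t-z_t^2/2)+z_t^2/2$, with squares taken coordinatewise. The variational formula for KL handles the first part:
$$\langle g_t-z_t^2/2,\nu\rangle-\mathrm{KL}(\nu\|\nu_t)\le X_t:=\log\Big(1+\sum\nolimits_k\nu_t(k)e^{g_t(k)-z_t(k)^2/2}\Big).$$
We have $X_t\ge0$, and $\mathbb E_te^{X_t}\le5$ by Lemma 1.

For the second part, suppose $I_t=0$. Put $v=A_t^{1/2}w_t$ and $W=\mathrm{Id}-vv^\top/\gamma$. Then $\|v\|^2=q_t\le\gamma/2$, so $W\succ0$. Moreover $\langle z_t^2/2,\nu\rangle=\frac12w_t^\top A(\nu)w_t\le v^\top Bv$, and
$$v^\top Bv-\gamma D(B)=-\gamma D(W^{1/2}BW^{1/2})-\gamma\log\det W\le-\gamma\log(1-q_t/\gamma)\le2q_t.$$
If instead $I_t=1$, the cap on $g_t$ gives $\Phi_t-\Phi_{t-1}\le d\gamma$. In both cases,
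$$\Phi_t-\Phi_{t-1}\le X_t+2q_t+d\gamma I_t .$$

By (2) and (4), each of the following bounds fails with probability at most $e^{-L}\le\delta/8$:
$$\sum\nolimits_tX_t\le2H+L,\qquad\sum\nolimits_tq_t\le2\rho(H+L),\qquad\sum\nolimits_tI_t\le H/d^2+L.$$
Substitute them into (5), and use $\gamma/d\le6\rho$, $L\ge1$ and $\max\{L,\log K\}\le H/4$. ∎

#### Step 3: From Scores to Variances

**Lemma 3.** *We have $\mathbb E_tY_t(k)=\mu_k$. With probability at least $1-5\delta/8$, every arm satisfies $\sum_t\operatorname{Var}_tY_t(k)\le HV$.*

*Proof.* Put $\tilde z_t=(1-I_t)z_t$. By (3), $\tilde z_t(k)^2\le d\gamma$. Lemma 1 then gives
$$\mathbb E_t'e^{-g_t(k)}\le e^{3/8-z_t(k)^2/6}+e^{-d\gamma}\le e^{1-\tilde z_t(k)^2/6}.$$
Apply (2) to $\tilde z_t(k)^2/6-g_t(k)$ with $x=\Lambda$, take a union bound over arms, and use Lemma 2. With probability at least $1-4\delta/8$, for all $k$,
$$\sum\nolimits_t\tilde z_t(k)^2\le6(S_H(k)+H+\Lambda)\le\tfrac{45}2H+66\rho H+12d\gamma L. \tag{6}$$

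We next pass to conditional expectations. A union bound over arms here would lose a factor $\log K$, so we use a matrix inequality. Let
$$Z_t=(1-I_t)\,A_0^{1/2}w_tw_t^\top A_0^{1/2}/\gamma.$$
Since $A_0\preceq2A_t$, we have $0\preceq Z_t\preceq\mathrm{Id}$. Hence $e^{-Z_t}\preceq\mathrm{Id}-Z_t/2$. Operator monotonicity of the logarithm gives $\log\mathbb E_te^{-Z_t}\preceq-\mathbb E_tZ_t/2$.

By Lieb's theorem (Tropp 2012, Corollary 3.3), $\mathbb E\operatorname{tr}e^{F+Z}\le\operatorname{tr}\exp(F+\log\mathbb Ee^Z)$ for fixed symmetric $F$ and random symmetric $Z$. Iterating this inequality gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum\nolimits_t(\mathbb E_tZ_t/2-Z_t)\Big)\le d.$$
So, except with probability $de^{-L}=\delta/8$,
$$\sum\nolimits_t\mathbb E_tZ_t\preceq2\sum\nolimits_tZ_t+2L\,\mathrm{Id}.$$
Evaluate these quadratic forms at $A_0^{-1/2}\phi_k$, whose squared norm is at most $d$. For all $k$ at once,
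$$\sum\nolimits_t\mathbb E_t\tilde z_t(k)^2\le2\sum\nolimits_t\tilde z_t(k)^2+2d\gamma L.$$
By (3), (4) and Cauchy–Schwarz, $\mathbb E_t[I_tz_t(k)^2]\le3\rho$. Together with (6), this gives
$$\sum\nolimits_t\mathbb E_tz_t(k)^2\le45H+135\rho H+26d\gamma L. \tag{7}$$

Finally, let $\zeta_t=(\xi+\xi')/2$. Under $\mathbb E_t'$, the variable $Y_t(k)$ has mean $\mu_k+(P_{\pi_t}\zeta_t)_k$, and its variance is at most $4d/n$ by (3). The vectors $\zeta_t$ and $\eta_t$ are centered and have the same covariance. Therefore $\mathbb E_tY_t(k)=\mu_k$ and
$$\operatorname{Var}_tY_t(k)\le\frac{4d}n\big(1+\mathbb E_tz_t(k)^2\big).$$
By (7), these variances sum to at most
$$184\,dH/n+135\,\sigma_c^2H+208\,\sigma_c^2dL\log(2d)\le HV.\qquad∎$$

#### Step 4: Confidence Bound for the Estimates

Let $\lambda=r/(V+r^2)$ and $f_k(u)=\sum_t\psi(\lambda(Y_t(k)-u))$, which is decreasing in $u$. We have
$$\mathbb E_t\exp\psi\big(\lambda(Y_t(k)-\mu_k-r)\big)\le\exp\Big(-\lambda r+\frac{\lambda^2}2\big(\operatorname{Var}_tY_t(k)+r^2\big)\Big).$$
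Subtract the predictable exponent and apply (2) with $a=0$ and $x=\Lambda$. On the event of Lemma 3, and outside a further event of probability $\delta/8$, every arm satisfies
$$f_k(\mu_k+r)\le\Lambda-\frac{Hr^2}{2(V+r^2)}\le\Lambda-\frac{10}9\Lambda<0.$$
Here we used $Hr^2=5\Lambda V$ and $r^2\le5V/4$. Symmetrically, $f_k(\mu_k-r)>0$ for all $k$, outside another event of probability $\delta/8$. So each root $\hat\mu_k$ lies within $r$ of $\mu_k$. ∎

### A.3 Proof of the Upper Bound in Theorem 1

Take $H=\lfloor M/2\rfloor$, $n=\lfloor N/M\rfloor$ and $\delta=1/N$. Then $\Lambda\le3\log K$ and $L\log(2d)=O(\log^2N)$. We output an arm with the largest estimate.

If $H\ge4\Lambda$, then $\ell=\log K$, and Theorem 3 bounds the error by $2r+2\delta=O(\varepsilon_*\log N)$.

Otherwise $M\le25\log K$, so $\ell\ge M/25$, and a fixed design suffices. Each client pulls $n$ independent arms from $\pi_0$. Let $N'=nM$ and $\lambda=\sqrt{\Lambda/(dN')}$, and estimate $\mu_k$ by
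$$\frac1{\lambda N'}\sum_{i\le N'}\psi\big(\lambda\,\phi_k^\top A_0^{-1}\phi_{a_i}y_i\big).$$
Given the clients, the variables $\phi_k^\top A_0^{-1}\phi_{a_i}y_i$ are independent with second moments at most $2d$. Their means average to $\mu_k+(P_{\pi_0}\bar\xi)_k$, where $\bar\xi$ is the average deviation. By exponential Markov, with probability at least $1-\delta$, every estimate is within $2\sqrt{d\Lambda/N'}$ of this value.

By (1) and Cauchy–Schwarz, $\mathbb E\max_k|(P_{\pi_0}\bar\xi)_k|\le\sigma_c\sqrt{d/M}$. The error is therefore $O(\varepsilon_*)$. ∎

### A.4 Proof of Theorem 4

The choices of $H_p$ and $n_p$ give $H_p\ge4\Lambda$ and $r\le\varepsilon_p$. Restricting to fewer arms or dimensions only decreases $r$. At most $T$ phases start, so all completed phases are accurate with probability at least $1-1/T$. The complementary event contributes $O(1+C)$ to the regret.

Suppose all completed phases are accurate. Then the best arm is never eliminated, and every arm active in phase $p$ has gap at most $8\varepsilon_p$. So phase $p$ occurs only if $\varepsilon_p\ge\Delta/8$.

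Since $L\le\Lambda$ and $\sigma_c\le1$, we have $H_p=O(d\Lambda/\varepsilon_p^2)$. Phase $p$ therefore makes $2H_pn_p=O(d\Lambda/\varepsilon_p^2)$ pulls. The exploration loss is $O(\sum_pd\Lambda/\varepsilon_p)=O(d\Lambda/\Delta)$. There are at most $1+2\sum_pH_p$ contacts. Summing over $\varepsilon_p\ge\Delta/8$ gives the stated bound. ∎

## Appendix B: Proofs of the Lower Bounds

We use three elementary facts.

- **(F1)** For $J\ge2$, there are unit vectors $u_1,\dots,u_J\in\mathbb R^D$ with $|\langle u_i,u_j\rangle|\le2\sqrt{(\log J)/D}$ for $i\ne j$. This follows by applying Hoeffding's inequality and a union bound to normalized random sign vectors.
- **(F2)** A centered variable with range of length at most $2\sigma_c$ is $\sigma_c$-subgaussian. This verifies the heterogeneity condition in every construction below.
- **(F3)** For $0\le\kappa\le1/2$, the KL divergence between random signs with means $\kappa$ and $-\kappa$ is at most $3\kappa^2$.

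### B.1 Proof of the Lower Bound in Theorem 1

It suffices to treat the three terms of $\varepsilon_*$ separately.

#### Step 1: Rare Clients

Set
$$J=4N,\qquad b=\min\{M,\lfloor\log K/\log J\rfloor\},\qquad D=\lfloor d/b\rfloor.$$
Then $b\ge\ell/(2\log J)$ and $D\ge d/(2b)\ge16\log J$. Take the vectors of (F1), with $\alpha=2\sqrt{(\log J)/D}\le1/2$. The arms are the $J^b\le K$ tuples $x\in[J]^b$, with features $(u_{x_1},\dots,u_{x_b})$.

Draw $x^*$ uniformly, and define
$$h_j(x)=\langle u_{x_j},u_{x_j^*}\rangle\mathbf 1\{x_j\ne x_j^*\},\qquad h_0=0,\qquad\beta=\frac1{2M},\qquad\varepsilon=\min\Big\{\frac12,\frac{\sigma_cb\beta}{2\alpha}\Big\}.$$
A client has each type $i\in[b]$ with probability $\beta$, and has type $0$ otherwise. A client of type $i$ has local means
$$\frac\varepsilon b\sum_{j=1}^b\mathbf 1\{x_j=x_j^*\}+\frac{\varepsilon}{b\beta}\,h_i(x).$$
The second summand is at most $\sigma_c/2$ in absolute value. So the local means lie in $[-1,1]$, and (F2) applies. Their expectation is $\frac\varepsilon b\sum_j\langle u_{x_j},u_{x_j^*}\rangle$, which is linear in the features. The best arm is $x^*$, and each wrong coordinate costs at least $\varepsilon/(2b)$.

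Fix $j$. With probability $(1-\beta)^M\ge1/2$, none of the $M$ clients has type $j$. Condition on such a list of types, on the other coordinates of $x^*$, on the noise sequence, and on the algorithm's randomness. The sampled local models now depend on $x_j^*$ only through the term $\frac\varepsilon b\mathbf 1\{x_j=x_j^*\}$.

Run the algorithm with that term deleted. Its pulls and its output use at most $N+1$ values of coordinate $j$, and these values do not depend on $x_j^*$. With probability at least $1/2$, the value $x_j^*$ is not among them. In that case the true run is identical to this one, and its output is wrong in coordinate $j$.

Each coordinate is thus wrong with probability at least $1/4$. The error is at least
$$\frac\varepsilon8\ge\frac18\min\Big\{\frac12,\frac{\sigma_c\sqrt{d\ell}}{16M\log(4N)}\Big\}.$$

#### Step 2: Ordinary Client Sampling

Let $b=\lfloor\ell\rfloor$ and $\kappa=\frac13\sqrt{b/M}$. The arms and their features are the vectors $x\in\{-1,1\}^b$. Draw $x^*$ uniformly. Each client draws a uniform index $i\in[b]$ and a sign $B$ with mean $\kappa x_i^*$, and has local means $\sigma_cBx_i$. The global means are $\sigma_c\kappa\langle x^*,x\rangle/b$.

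By (F3), flipping one coordinate of $x^*$ changes the law of all $M$ clients by KL divergence at most $3M\kappa^2/b=1/3$. By Pinsker's inequality, each output coordinate is wrong with probability at least $1/4$. The error is at least $\sigma_c\kappa/2\ge c\,\sigma_c\sqrt{\ell/M}$.

#### Step 3: Arm Sampling

Let $b=\lfloor\log K/\log d\rfloor$ and $D=\lfloor d/b\rfloor\ge2$. The arms are the tuples $x\in[D]^b$, with concatenated indicator features. All clients have means $\frac\varepsilon b\sum_j\mathbf 1\{x_j=x_j^*\}$, where $x^*$ is uniform and $\varepsilon=\min\{1,\frac b2\sqrt{D/N}\}$.

Fix $j$ and the other coordinates of $x^*$, and take as reference the instance with the $j$th term deleted. Averaged over $x_j^*$, the KL divergence from the reference history to the true history is at most $N\varepsilon^2/(2b^2D)\le1/8$. By Pinsker's and Jensen's inequalities, coordinate $j$ is correct with probability at most $1/D+1/4\le3/4$. The error is at least
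$$\frac\varepsilon4\ge c\min\Big\{1,\sqrt{\frac{d\log K}{N\log d}}\Big\}.\qquad∎$$

### B.2 Proof of Theorem 2

Take $J=4N$ features in $\mathbb R^d$ from (F1), with $\alpha=2\sqrt{(\log J)/d}\le1/2$. Set $\kappa=\min\{1/(3\sqrt M),\alpha/\sigma_c\}$ and $\varepsilon=\sigma_c\kappa/\alpha\le1$.

Draw an arm $j$ and a sign $\omega$ uniformly. Each client draws a sign $B$ with mean $\omega\kappa$. Its local mean is $\omega\varepsilon$ at arm $j$, and $\sigma_cB\langle u_k,u_j\rangle/\alpha$ at each arm $k\ne j$. The global means are $\omega\varepsilon\langle u_k,u_j\rangle$.

An oblivious algorithm misses arm $j$ with probability at least $3/4$. Condition on $j$ and on a list of pulls that misses it. The observations then depend on $\omega$ only through the $M$ signs. By (F3) and Pinsker's inequality, their two possible laws are within total variation $1/2$.

So with probability at least $1/4$, either $\omega=1$ and $\hat k\ne j$, or $\omega=-1$ and $\hat k=j$. Either outcome costs at least $\varepsilon/2$. The error is at least $3\varepsilon/32$, and $\varepsilon=\min\{1,\frac{\sigma_c}6\sqrt{d/(M\log J)}\}$. ∎

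### B.3 Proof of Theorem 5

Let $\phi_1$ be the last basis vector. Choose $\phi_2,\dots,\phi_K$ orthogonal to it by (F1), with pairwise inner products at most $\alpha=2\sqrt{\log K/(d-1)}\le1/2$ in absolute value. In population $P$, every client has mean $\Delta$ at arm $1$ and mean $0$ elsewhere.

For $k\ge2$, define $Q_k$ by two changes to $P$:

- Every client's mean at arm $k$ is raised to $2\Delta$.
- With probability $\beta=4\Delta\alpha/\sigma_c\le1/2$, a client is *rare*, and also adds $(2\Delta/\beta)\langle\phi_j,\phi_k\rangle$ at each arm $j\ne k$.

The second change has size at most $\sigma_c/2$. The global model of $Q_k$ is linear, with parameter $\Delta\phi_1+2\Delta\phi_k$, and arm $1$ has gap $\Delta$.

Let $\bar M$ be the expected number of admitted clients under $P$. Let $\bar N_k$ be the expected number of pulls of arm $k$ under $P$. We may assume both are finite. Reveal in the history whether each client is rare. Since $-\log(1-\beta)\le2\beta$, the chain rule for the laws of these histories gives
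$$\mathrm{KL}(P\|Q_k)\le2\beta\bar M+2\Delta^2\bar N_k.$$

Let $E$ be the event that arm $1$ is pulled in at least half of the slots. The loss is at least $\Delta T/2$ on $E^c$ under $P$, and also on $E$ under $Q_k$. The Bretagnolle–Huber inequality states that $P(E^c)+Q_k(E)\ge\frac12e^{-\mathrm{KL}(P\|Q_k)}$. It follows that
$$\mathrm{KL}(P\|Q_k)\ge\log(\Delta T^{1-a}/8).$$
Averaging over $k$ yields
$$2\beta\bar M+\frac{2\Delta}{K-1}\sum_{k\ge2}\Delta\bar N_k\ge\log\frac{\Delta T^{1-a}}8.$$
Since $R(T)\ge C\bar M+\sum_{k\ge2}\Delta\bar N_k$ under $P$, the theorem follows. ∎

### B.4 Proof of Corollary 1

Sampling clients uniformly with replacement produces the approximate model. A client drawn more than once makes fresh pulls each time. This proves the upper bounds.

For the lower bound, use Step 1 of Appendix B.1 with exactly one client of each type $i\in[b]$, so that $\beta=1/M_0$. Assign the types to the client labels uniformly at random. However the server chooses labels, the types of the successive distinct clients it contacts form a sample without replacement, independent of $x^*$. Type $j$ is absent from the first $M$ of them with probability $1/2$. The rest of that step applies unchanged. ∎
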